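# Ruelle's condition and object point processes: Poisson domination without local stability

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider object point processes whose density factorizes over the clusters formed at a fixed range $R$. This class contains the Ripley–Kelly Markov processes of range $R$, and in particular the Bisous model. We ask when Ruelle's condition with constant $\Lambda$, in place of local stability, makes such a process a thinning of a Poisson process whose intensity does not depend on the window.

There is a sharp threshold $\Lambda_c$, the inverse growth rate of the volume of connected configurations. Below it every model of the class is dominated. Above it, for atomless marks, some are not. If $\Lambda$ is the least Ruelle constant, $v$ is the volume of a ball of radius $R$ and $\Lambda v\le 1/20$, the best dominating intensity is $\Lambda(1+O(\Lambda v))$. Without a hard core the Bisous model can fail to be locally stable, yet for finite-range repulsions it is dominated for all parameter values.

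*2020 Mathematics Subject Classification:* 60G55, 60E15, 82B21.

*Keywords and Phrases:* Bisous model, object point process, Ruelle stability, local stability, stochastic domination, thinning.

## 1 Introduction

Road networks, fractures and filaments of galaxies are often modelled as random configurations of interacting objects. Little can be computed directly for such models, and much of what is known comes from comparing them with a Poisson process. If a pattern can be obtained by deleting objects from a Poisson pattern, every increasing statistic is bounded by its Poisson counterpart. This applies to cluster sizes, covered volumes and connection probabilities. Such a comparison is also the starting point of exact simulation [5].

Stoica, Gregori and Mateu [15] work with two stability conditions. Ruelle's condition bounds the unnormalized density of $n$ objects by $\Lambda^n$. Local stability bounds the factor gained by adding one object. The first makes the model well defined, and the second yields a dominating Poisson process. For their Bisous model the local stability constant is so large that they set exact simulation aside. We shall see that without a hard core it can be infinite. The Ruelle constant of the same model is at most the largest of its connectivity parameters. This suggests a question:

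*Does Ruelle's condition already give a dominating Poisson process, and is its constant the right intensity?*

The domination theorems known to us assume a bounded conditional intensity [3, 6, 10], and the intensity they give is that bound. Without this assumption, weaker conclusions are available. Ruelle [13] bounded the correlation functions of superstable, lower regular systems. A related weak domination for unbounded spins is given in [9]. Absence of percolation at low activity is proved in [4, 8]. Bounded correlation functions do not imply domination: one uniform point in each unit cube has correlation functions at most $1$, but it leaves no large voids.

The first part of the paper examines the stability of the Bisous model. The second part answers the question for densities that factorize over clusters at a fixed range.

- Theorem 1 gives the exact value $\Lambda_c$ of the Ruelle constant at which domination ceases to be guaranteed.
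- Theorem 2 shows that for dilute models the best dominating intensity is the least Ruelle constant, up to a factor tending to $1$.
- Theorem 3 shows that the Bisous model with finite-range repulsions is dominated for all parameter values.
- Theorem 4 shows that, in dimension at least two, the Markov property and Ruelle's condition alone would not give this last conclusion.

Several ideas are borrowed. Adding noise to a process and then conditioning on the noisy version is the dilution method of [7, 11]. The birth-and-death dynamics of clusters is that of [2], and we estimate it by a coupling familiar from Stein's method [14]. The removal of a dense block in Theorem 3 is a simple form of Ruelle's argument [13].

## 2 Object point processes: preliminaries and notations

Let $\nu$ be the Lebesgue measure on $\mathbb R^d$; in [15], $d=3$. An object has a location in $\mathbb R^d$ and a mark in a Polish space $M$ with an atomless probability measure $\nu_M$, for instance a uniform orientation. The absence of atoms is used only in counterexamples. Distances between objects, and their membership in subsets of $\mathbb R^d$, refer to their locations.

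On finite configurations $x$, with $|x|$ objects, we use the measure
$$\ell=\sum_{n\ge0}\frac{1}{n!}(\nu\otimes\nu_M)^{\otimes n}.$$
The law of the Poisson process with intensity measure $\zeta\,\nu\otimes\nu_M$ is denoted by $\Pi_\zeta$.

Fix $R>0$ and let $v$ be the volume of a ball of radius $R$. Join two objects when their distance is at most $R$. A *cluster* is a nonempty connected configuration, and the letter $C$ always denotes a cluster. We write $N(A)$ for the set of points within distance $R$ of a point of $A$. Thus $\nu(N(C))\le v|C|$.

**Definition 1.** *A model of range $R$ is a measurable function $w\ge0$ on finite configurations such that $w(\emptyset)=1$ and $w(x)=\prod_C w(C)$, the product being over the connected components of $x$. It satisfies Ruelle's condition with constant $\Lambda$ if*
$$w(C)\le\Lambda^{|C|}\quad\text{for $\ell$-almost every } C. \tag{1}$$
*For a compact window $K$, the process $X_K$ then has law $w\,\ell/Z_K$ on the configurations in $K$.*

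These are the connected component processes of [1]. They include all Markov processes of range $R$ in the sense of Ripley and Kelly [12]. Changing $w$ on a null set of clusters, we may assume that (1) holds everywhere.

**Definition 2.** *We write $X_K\preceq\Pi_\zeta$ if $\mathbb E f(X_K)\le\int f\,d\Pi_\zeta$ for every bounded measurable function $f$ of the configuration in $K$ that is increasing under inclusion. The best dominating intensity is*
$$\zeta_*(w)=\inf\{\zeta:\ X_K\preceq\Pi_\zeta\ \text{for every compact }K\}\in[0,\infty].$$

By Strassen's theorem [16], $X_K\preceq \Pi_\zeta$ means that $X_K$ can be realized as a subset of the Poisson process. The thinning is in general dependent.

**Definition 3.** *Let $a_1=1$ and*
$$a_n=\frac1{(n-1)!}\int_{(\mathbb R^d)^{n-1}}\mathbf 1\{\{0,k_2,\dots,k_n\}\text{ is connected}\}\,dk_2\cdots dk_n .$$
*We define $\Lambda_c=\Lambda_c(R)$ as the radius of convergence of $\sum_n a_nz^n$.*

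By scaling, $\Lambda_c(R)=\Lambda_c(1)R^{-d}$. Every connected configuration has a spanning tree, so Cayley's formula gives
$$v\,a_n\le \frac{n^{n-1}}{n!}v^n. \tag{2}$$
Chains whose first coordinate increases give $a_n\ge(v/2)^{n-1}$. Hence $e^{-1}\le\Lambda_cv\le2$. In dimension one, $a_n=nR^{n-1}$ and $\Lambda_cv=2$.

We shall use the tree function $T(s)=\sum_{n\ge1}n^{n-1}s^n/n!$. For $0\le s<1/e$ it satisfies $T<1$, $T=se^{T}$ and $sT'=T/(1-T)$.

**Lemma 1.** *Let $A$ be a Borel set and $F\ge0$ a measurable function. With clusters restricted to $K$ in (4) and (5),*
$$\ell\{C:\ |C|=n,\ C\cap A\ne\emptyset\}\le\nu(A)\,a_n, \tag{3}$$
$$\mathbb E\sum_{C\text{ component of }X_K}F(C,X_K\setminus C)=\int w(C)\,\mathbb E\big[F(C,X_K)\mathbf 1\{X_K\cap N(C)=\emptyset\}\big]\,\ell(dC), \tag{4}$$
$$\mathbb P(X_K\cap A=\emptyset)\ge\exp\Big(-\int_{C\cap A\neq\emptyset}w(C)\,\ell(dC)\Big). \tag{5}$$

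*Proof:* The integral of $|C\cap A|$ over clusters of size $n$ equals $\nu(A)a_n$, which gives (3).

Formula (4) follows from the factorization of $w$ and the identity
$$\int\sum_{y\subset x}\Phi(y,x\setminus y)\,\ell(dx)=\iint\Phi(y,x)\,\ell(dy)\ell(dx).$$

For (5), separate the components that meet $A$ from the others, and drop all distance constraints involving the former. This bounds $Z_K$ by the weight of the configurations avoiding $A$, multiplied by $\exp\int_{C\cap A\ne\emptyset}w\,d\ell$. □

## 3 Bisous model: the two stability conditions

A Bisous object has $q$ extremity points. Two objects are *connected* when three conditions hold:

- a pair of their extremities allowed by the attraction rule is within distance $r_a$;
- their orientations are aligned;
- their centres are more than $2r_h$ apart.

Let $n_s(x)$ be the number of objects connected at exactly $s$ extremities. Let $n_\kappa(x)$ be the number of pairs in the relation $\kappa$, for $\kappa$ in a set $\Gamma$ of repulsions. The model of [15] is
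$$w(x)=\prod_{s=0}^q\gamma_s^{n_s(x)}\prod_{\kappa\in\Gamma}\gamma_\kappa^{n_\kappa(x)},\qquad \gamma_s>0,\quad\gamma_\kappa\in[0,1]. \tag{6}$$
We assume that the repulsions have a common finite range, and we take $R$ at least as large as this range and as the range of a connection. Put $\gamma_+=\max_s\gamma_s$ and $\gamma_-=\min_s\gamma_s$.

**Lemma 2.** *The Bisous model is a model of range $R$ and satisfies (1) with $\Lambda=\gamma_+$. With $\theta=\max\{1,\gamma_+,\gamma_+/\gamma_-\}$, it satisfies, for every configuration $x$ and every cube $B$,*
$$w(x)\le\theta^{|x\cap N(B)|}\,w(x\setminus B). \tag{7}$$

*Proof:* The first two claims can be read from (6). Deleting the objects in $B$ removes one factor at most $\gamma_+$ for each of them, and some pair factors at most $1$. It changes the connectivity only of objects in $N(B)$, and each such change contributes a ratio at most $\gamma_+/\gamma_-$. □

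**Example 1. Line pattern.** *The objects are segments with centre $k$, orientation $\omega$ and extremities $k\pm(r+r_a)\omega$, and $r_h=r$. The head of one segment may connect to the tail of another. As in the simulations of [15], there are two repulsions. The first, with parameter $\gamma_h$, acts between centres at distance at most $2r$. The second acts only between badly aligned objects.*

**Lemma 3.** *For the line pattern, the least constant in (1) is $\gamma_+$. In large windows, any bound on the conditional intensity $w(x\cup\{\xi\})/w(x)$ is at least $\gamma_2\gamma_1^2/\gamma_0^2$. If $\gamma_h>0$ and $\gamma_1>\gamma_0$, the conditional intensity is not essentially bounded.*

*Proof:* Let $o_j$ be the segment with orientation $e=(0,0,1)$ and centre $2j(r+r_a)e$. Consecutive segments are connected, and no repulsion acts among the $o_j$. These facts persist under small perturbations, so everything below holds on sets of positive measure.

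The chain $\{o_1,\dots,o_n\}$ has weight $\gamma_0$ for $n=1$ and $\gamma_1^2\gamma_2^{n-2}$ for $n\ge2$. This gives the first claim. Adding $o_2$ to $\{o_1,o_3\}$ gives the second.

Finally, take $n$ small perturbations of $o_1$. Their centres are less than $2r$ apart, so all of them are free, and their weight is positive when $\gamma_h>0$. Adding $o_2$ connects them all and multiplies the weight by $\gamma_1(\gamma_1/\gamma_0)^n$. □

Lemma 2 of [15] (preprint numbering) states local stability with or without a hard core, so it needs the restriction to the hard-core case. Its kissing-number argument requires unconnected objects to have distant extremities, which fails in the configuration above. The simulations of [15] use $\gamma_h=0$ and are not affected.

## 4 Domination under Ruelle's condition

### 4.1 A criterion

Partition $\mathbb R^d$ into half-open cubic cells of side $\delta$, and write $x_j$ for the part of $x$ in cell $j$. Given a window $K$, let $w_K$ equal $w$ on the configurations in $K$ and $0$ on the others. Only the finitely many cells that meet $K$ play a role.

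Let $z>0$ and let $\mathsf N$ be a Poisson variable of mean $z\delta^d$. Put
$$h_m=\frac{\delta^{dm}}{m!\,\mathbb P(\mathsf N\ge m)}\le e^{z\delta^d}z^{-m},\qquad H(\vartheta)=\sum_{m\ge0}h_m\vartheta^m .$$
Then $h_0=1$, and $H(\vartheta)<\infty$ for $\vartheta<z$.

**Definition 4.** *A measure $\sigma$ on the configurations of one cell is admissible if $\sigma(\{\emptyset\})=1$ and $\sigma\{|x|=m\}\le h_m$ for all $m$.*

**Lemma 4.** *Let $w$ satisfy (1), and let $\Lambda\le\vartheta<z$ and $c_0\geq 1$. Suppose that for every $K$, every admissible family $(\sigma_j)$ and every cell $i$, the probability measure $Q\propto w_K\bigotimes_j\sigma_j$ satisfies*
$$Q(x_i\in dx)\le c_0\,\vartheta^{|x|}\sigma_i(dx),\qquad Q(x_i=\emptyset)\ge1/c_0. \tag{8}$$
*Then $\zeta_*(w)$ is bounded by a finite constant depending only on $c_0,\vartheta,z,\delta$ and $d$.*

*Proof:* We enlarge $X=X_K$ to a process $Y$, independently in each cell. If $|X_j|=m$, draw $n$ from the law of $\mathsf N$ given $\mathsf N\ge m$. Then add $n-m$ independent objects with uniform locations in the cell and marks from $\nu_M$.

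Call this kernel $P(x,dy)$, and let $\ell_j$ be the restriction of $\ell$ to the configurations of cell $j$. We claim that
$$\ell_j(dx)P(x,dy)=\Pi_z(dy)\,\sigma^y(dx),\qquad \sigma^y=\sum_{x\subset y}h_{|x|}\binom{|y|}{|x|}^{-1}\delta_x . \tag{9}$$
Indeed, both sides give mass $h_m\mathbb P(\mathsf N=n)$ to $\{|x|=m,|y|=n\}$ for $m\le n$. On that event, under both sides, $y$ consists of $n$ independent objects and $x$ is a uniform subset of size $m$.

The measures $\ell_j$ and $\sigma^y$ are admissible. Number the cells that meet $K$. By (9), the law of $X$ given $(Y_j)_{j<i}$ is the measure $Q$ with $\sigma_j=\sigma^{Y_j}$ for $j<i$ and $\sigma_j=\ell_j$ for $j\ge i$. By (8) and (9), the conditional law $\rho$ of $Y_i$ satisfies
$$\rho\le c_1\Pi_z,\qquad\rho(\{\emptyset\})\ge c_2,$$
where $c_1=c_0H(\vartheta)$ and $c_2=e^{-z\delta^d}/c_0$.

Let $E$ be an increasing event in the cell that does not contain $\emptyset$, and let $p=\Pi_z(E)$. Then $\rho(E)\le\min\{c_1p,1-c_2\}$. Superposing $k$ independent Poisson processes gives $\Pi_{kz}(E)\ge1-e^{-kp}$.

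Choose an integer $k\ge c_1\log(1/c_2)/(1-c_2)$. The concave increasing function $1-e^{-kp}$ is then at least $1-c_2$ at $p=(1-c_2)/c_1$. So it is at least $\min\{c_1p,1-c_2\}$ for all $p$. Hence $\rho$ is dominated by $\Pi_{kz}$.

Now replace the $Y_i$ by independent Poisson configurations of intensity $kz$, starting from the last cell. No replacement lowers the expectation of an increasing function. Since $X\subset Y$, we obtain $X\preceq\Pi_{kz}$. □

### 4.2 The threshold

**Theorem 1.**

*(i) If $\Lambda<\Lambda_c$, there is a finite $\zeta=\zeta(\Lambda,R,d)$ such that $\zeta_*(w)\le\zeta$ for every model $w$ of range $R$ satisfying (1).*

*(ii) If $\Lambda>\Lambda_c$, there is a strictly positive, translation invariant model of range $R$ that satisfies (1) and has $\zeta_*(w)=\infty$.*

*Proof:* (i) Put $R'=R+2\delta\sqrt d$. Since $\Lambda_c(R')\to\Lambda_c$ as $\delta\to0$, we can choose $\delta$ such that
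$$\delta\sqrt d\le R\qquad\text{and}\qquad e^{\Lambda\delta^d}-1<\delta^d\Lambda_c(R').$$
As $z\to\infty$, the quantity $b=H(\Lambda)-1$ decreases to $e^{\Lambda\delta^d}-1$. Fix $z>\Lambda$ so large that $b<\delta^d\Lambda_c(R')$.

Call two cells adjacent if their distance is at most $R$. Let $S$ be a connected set of $n$ cells containing $i$. Any choice of one point in each cell of $S$ is connected at range $R'$. With the point in cell $i$ fixed, these choices have measure $\delta^{d(n-1)}$, and different sets $S$ give disjoint sets of choices. So there are at most $a_n(R')\delta^{-d(n-1)}$ such sets $S$. Consequently
$$G=\sum_{S\ni i,\ S\text{ connected}}b^{|S|-1}<\infty .$$

Suppose that $x_i\ne\emptyset$. All objects in one cell belong to the same component. Hence the component containing $x_i$ is the whole restriction $x_S$ of $x$ to a connected set $S\ni i$ of nonempty cells. For this $S$,
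$$w_K(x)\le\Lambda^{|x_S|}\,w_K(x\setminus x_S).$$
Each cell $j\in S\setminus\{i\}$ contributes at most $b$ when integrated against $\sigma_j$. The configuration $x\setminus x_S$ leaves cell $i$ empty. Summing over $S$, we obtain for $x\neq\emptyset$
$$Q(x_i\in dx)\le G\,Q(x_i=\emptyset)\,\Lambda^{|x|}\sigma_i(dx).$$
Integrating gives $Q(x_i=\emptyset)\ge1/(1+Gb)$. Thus (8) holds with $\vartheta=\Lambda$ and $c_0=\max\{G,1+Gb\}$, and Lemma 4 applies.

(ii) There are $c>0$ and an infinite set $\mathcal N$ of integers such that $\Lambda^na_n\ge e^{2cn}$ for $n\in\mathcal N$. Choose sets of marks $M_n$ with $\nu_M(M_n)=e^{-cn}$.

The *first* object of a cluster is the one whose location is lexicographically smallest. Call $C$ *special* if $|C|=n\in\mathcal N$ and its first object has its mark in $M_n$. Fix a positive $\eta<\min\{1,\Lambda,1/(ev),c/(5v)\}$ and set
$$w(C)=\frac{\eta\,e^{cn}}{n^2a_n}\ \text{ if $C$ is special of size $n$},\qquad w(C)=\eta^{|C|}\ \text{ otherwise.}$$
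This model satisfies (1).

By (2) and (3), the non-special clusters meeting a set $A$ have total weight at most $\nu(A)T(\eta v)/v\le e\eta\,\nu(A)$. The special ones of size $n$ have total weight at most $\eta\,\nu(A)/n^2$, because their marks contribute a factor $e^{-cn}$. Hence (5) gives
$$\mathbb P(X_K\cap A=\emptyset)\ge e^{-5\eta\nu(A)}.$$

Let $U$ be a unit cube, and let $K$ contain all points within distance $nR$ of $U$. The special clusters of size $n$ with first object in $U$ have $\ell$-measure $e^{-cn}a_n/n$. By (4), the expected number of them among the components of $X_K$ is at least
$$\eta\,n^{-3}e^{-5\eta vn}.$$
Each of them has an object in $U$ with mark in $M_n$. If $X_K\preceq\Pi_\zeta$, the expected number of such objects is at most $\zeta e^{-cn}$. Since $5\eta v<c$, no finite $\zeta$ works for all $n\in\mathcal N$. □

### 4.3 The best dominating intensity

Lemma 4 gives a very large intensity. For dilute models, a different argument gives the right one.

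**Theorem 2.** *Let $w$ be a model of range $R$, let $\Lambda>0$ be the least constant in (1), and put $u=\Lambda v$. If $u\le1/20$, then*
$$\Lambda e^{-u}\ \le\ \zeta_*(w)\ \le\ \Lambda e^{u+7u^2}.$$
*The lower bound holds for every $u$, even if domination is required only in all large cubes.*

*Proof:* **Lower bound.** Suppose that $X_K\preceq\Pi_\zeta$. Then $\mathbb P(X_K\cap N(C)=\emptyset)\ge e^{-\zeta v|C|}$.

Let $\mathcal A$ be a measurable set of clusters of size $n$ in $K$. By (4), the expected number of components of $X_K$ in $\mathcal A$ is at least $e^{-\zeta vn}\int_{\mathcal A}w\,d\ell$. It is at most the expected number of subsets of the Poisson process that lie in $\mathcal A$, which is $\zeta^n\ell(\mathcal A)$.

Letting $K$ grow, we get $\Lambda\le\zeta e^{\zeta v}$. So either $\zeta\ge\Lambda$, or $\zeta\ge\Lambda e^{-\zeta v}\ge\Lambda e^{-u}$.

**Interpolation.** Put $\varepsilon=u+7u^2$ and $\zeta=\Lambda e^\varepsilon$, and fix $K$. For $t\in[0,1]$, define a model by
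$$w_t(C)=e^{\varepsilon(1-t)|C|}\big[(1-t)\Lambda^{|C|}+t\,w(C)\big].$$
Write $\mathbb E_t$ for the corresponding expectation in $K$. At $t=0$ the law is $\Pi_\zeta$, and at $t=1$ it is the law of $X_K$.

For $t<1$, put $g(C)=-\partial_t\log w_t(C)$. Then
$$w_t(C)\le\zeta^{|C|},\qquad g(C)\ge\varepsilon|C|,\qquad w_t(C)g(C)\le(1+\varepsilon|C|)\,\zeta^{|C|}. \tag{10}$$
Let $V(x)$ be the sum of $g(C)$ over the components of $x$. It is square integrable, since $V(x)\le(\varepsilon+(1-t)^{-1})|x|$.

For bounded $f$, the map $t\mapsto\mathbb E_tf$ is continuous on $[0,1]$ and has derivative $-\mathrm{Cov}_t(f,V)$ on $[0,1)$. It therefore suffices to prove that
$$\mathrm{Cov}_t(f,V)\ge0\quad\text{for every bounded increasing }f. \tag{11}$$

**A formula for the covariance.** Fix $t<1$ and consider the following dynamics in $K$. Clusters are proposed at rate $w_t(C)\ell(dC)$. A proposal $C$ is accepted if the current configuration avoids $N(C)$. Each component dies at rate $1$.

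The total proposal rate is finite, and the number of components in $K$ is bounded. So the generator is bounded, and the empty configuration is reached from every state. By (4), the dynamics is reversible for $\mathbb E_t$, with Dirichlet form
$$\mathcal E(f,f')=\int w_t(C)\,\mathbb E_t\big[\mathbf 1\{X\cap N(C)=\emptyset\}\,D_Cf(X)\,D_Cf'(X)\big]\,\ell(dC),$$
where $D_Cf(x)=f(x\cup C)-f(x)$. Its semigroup $S_s$ satisfies $S_sV\to\mathbb E_tV$ in $L^2$, so
$$\mathrm{Cov}_t(f,V)=\int_0^\infty\mathcal E(f,S_sV)\,ds. \tag{12}$$
For increasing $f$ we have $D_Cf\ge0$. We shall show that $\int_0^\infty D_CS_sV(x)\,ds\ge0$ whenever $x$ avoids $N(C)$.

**Coupling.** Run two copies of the dynamics, from $x\cup C$ and from $x$, with the same proposals and the same lifetimes. Call a cluster a *discrepancy* if it is present in exactly one copy. A discrepancy remains one until it dies, after a mean time $1$.

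Initially $C$ is the only discrepancy. A proposal can create a new one only if it meets $N(C')$ for a living discrepancy $C'$.

Write $T=T(\zeta v)$ and $\alpha=T/(1-T)$. We have $\zeta v\le e^{0.0675}/20<0.06\,e^{-0.06}$, so $T\le0.06$. By (2), (3) and (10), the proposals that meet $N(C')$ satisfy
$$\int |C''|\,w_t(C'')\,\ell(dC'')\le\alpha|C'|,\qquad\int g(C'')\,w_t(C'')\,\ell(dC'')\le(T+\varepsilon\alpha)|C'| . \tag{13}$$

Let $J$ be the expected time integral of the total size of the living discrepancies. On any finite time horizon it is finite, and (13) gives $J\le|C|+\alpha J$. Hence $J\le|C|/(1-\alpha)$, also on the infinite horizon.

By (13) again, the expected time integral of the sum of $g$ over the discrepancies other than $C$ is at most $(T+\varepsilon\alpha)J$. The cluster $C$ itself contributes $g(C)$, with a positive sign. Therefore
$$\int_0^\infty D_CS_sV(x)\,ds\ \ge\ |C|\Big(\varepsilon-\frac{T+\varepsilon\alpha}{1-\alpha}\Big). \tag{14}$$
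The same estimates bound $\int_0^\infty|D_CS_sV|\,ds$ by $g(C)+O(|C|)$. This is integrable against $w_t\,\ell$, so the integrals in (12) may be exchanged.

The right side of (14) is nonnegative exactly when $\varepsilon\ge T(1-T)/(1-3T)$. From $T=ue^{\varepsilon+T}$, $\varepsilon\le1.35u$ and $T\le0.06$, we first get $T\le1.15u$. It follows that
$$T\le ue^{2.5u}\le u(1+2.7u),\qquad \frac{1-T}{1-3T}\le1+2.9u .$$
The product of these two bounds is at most $u+7u^2=\varepsilon$. This proves (11). □

**Example 2.** *The coefficient of $u$ in the upper bound cannot be lowered. Take a set of marks $M_0$ with $\nu_M(M_0)=u$. Give every cluster the weight $\Lambda^{|C|}$, except that a single object with mark outside $M_0$ has weight $u\Lambda$.*

*By (2) and (3), the clusters meeting a set $A$ have total weight $O(u)\Lambda\nu(A)$. Apply (4) and (5) to the clusters of sizes one and two. Away from the boundary, the objects with marks in $M_0$ have intensity at least $\Lambda(1+u)e^{-O(u^2)}$. Hence $\zeta_*(w)=\Lambda(1+u+O(u^2))$ as $u\to0$.*

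### 4.4 Above the threshold

Above $\Lambda_c$, domination requires more information on the model. For the Bisous model, inequality (7) is enough.

**Theorem 3.** *If a model of range $R$ satisfies (7) for some $\theta\ge1$, then $\zeta_*(w)$ is bounded by a finite constant depending only on $\theta$, $R$ and $d$. In particular, every Bisous model with repulsions of bounded range is dominated by a Poisson process, uniformly in the window, with or without a hard core.*

*Proof:* Taking a cube that contains $x$ shows that (1) holds with $\Lambda=\theta$. We apply Lemma 4 with
$$\delta=R,\qquad\vartheta=2\theta^{3^d},\qquad z=2\vartheta,$$
and write $H=H(\vartheta)$.

Let $B_r$ be the block of $V_r=(2r+1)^d$ cells centred at cell $i$, and put $n_r=|x\cap B_r|$. Then $N(B_r)\subset B_{r+1}$ and $V_{r+1}\le3^dV_r$. Choose $L$ so large that $\sum_{r\ge0}(2^{-L}H)^{V_r}\le1/2$.

Call $x$ *sparse* if $n_r\le LV_r$ for all $r$. In that case, (7) gives
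$$w_K(x)\le\theta^{3^dL}\,w_K(x\setminus B_0). \tag{15}$$

If $x$ is not sparse, take $r$ maximizing $n_r/V_r$. Then $n_r>LV_r$ and $n_{r+1}\le3^dn_r$, so (7) gives
$$w_K(x)\le\theta^{3^dn_r}\,w_K(x\setminus B_r)\le2^{-LV_r}\vartheta^{n_r}\,w_K(x\setminus B_r). \tag{16}$$

Integrate (15) and (16) against $\bigotimes_j\sigma_j$ and sum over $r$. In (16), each cell of $B_r$ other than $i$ contributes at most $H$. We obtain
$$Q(x_i\in dx)\le\theta^{3^dL}Q(x_i=\emptyset)\,\sigma_i(dx)+\frac1{2H}\,\vartheta^{|x|}\sigma_i(dx).$$
Integrating once more gives $1\le\theta^{3^dL}H\,Q(x_i=\emptyset)+1/2$. Hence (8) holds with $c_0=2H\theta^{3^dL}$. The last statement follows from Lemma 2. □

In Theorem 1(ii), the weight of a cluster depends on its total size, which is not a local quantity. One might therefore hope that the Markov property could replace (7). It cannot, because marks can transmit the size of a cluster through local interactions.

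**Theorem 4.** *For $d\ge2$, there is a strictly positive, translation invariant Ripley–Kelly Markov model of finite range that satisfies Ruelle's condition and has $\zeta_*(w)=\infty$.*

*Proof:* Let $\beta>0$, and let $e_1,e_2$ be the first two coordinate vectors. Partition the marks into the following types.

- *Carriers* have a label $k\ge1$ and an arrow $e\in\{e_1,e_2\}$. Each pair $(k,e)$ has probability $1/(8k^2)$.
- *Collectors* have a label $k\ge1$, which has probability $q_k=2^{-k-1}e^{-\beta k}$.
- The remaining marks are inert.

Consider a carrier at $\xi$ with arrow $e$. If the closed ball of radius $1/4$ about $\xi+e$ contains exactly one object, that object is the *parent* of the carrier. Let $I(y)$ be the sum of the labels of the carriers with parent $y$. Define
$$\log w(x)=-\beta\sum_{y\text{ carrier}}\big(k(y)-1-I(y)\big)_+\ +\ \beta\sum_{y\text{ collector}}\min\{k(y),I(y)\}.$$
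The conditional intensity depends only on the objects within distance $4$, so the model is Markov.

Each carrier has at most one parent, so $\sum_yI(y)\le\sum_{y\text{ carrier}}k(y)$. It follows that $\log w(x)\le\beta|x|$, which is Ruelle's condition. We also have $w(x)\le\prod_{y\text{ collector}}e^{\beta k(y)}$, which gives $Z_K\le e^{2\nu(K)}$ for every $\beta$.

Next we build a tree on $\{1,\dots,L\}^2$, where $L$ is a power of two. Let $\mathrm{val}$ be the 2-adic valuation. Give the site $(i,j)$ the arrow $e_1$ if $\mathrm{val}(j)\ge\mathrm{val}(i)$, and the arrow $e_2$ otherwise. Every path of arrows stays in the square until it reaches $(L,L)$, and then moves to $(L+1,L)$. Let $k(i,j)$ be the number of sites whose path passes through $(i,j)$, including $(i,j)$ itself.

The quantity $m(i,j)=\max\{\mathrm{val}(i),\mathrm{val}(j)\}$ does not decrease along arrows. So a path into a site with $m(i,j)=m$ meets no row or column whose index is divisible by $2^{m+1}$. Hence $k(i,j)\le4^{m(i,j)+1}$. For each $m\ge1$, at most $2L^22^{-m}$ sites have $m(i,j)\ge m$. Therefore
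$$\prod_{i,j}k(i,j)\le4^{3L^2}.$$

Let $K$ be the union of the closed unit cubes centred at the sites of $\{1,\dots,L+1\}\times\{1,\dots,L\}\times\{0\}^{d-2}$, so that $\nu(K)\le2L^2$. Consider the configurations that consist of exactly the following objects:

- one carrier within distance $1/8$ of each site of the square, with that site's arrow and label;
- one collector with label $L^2$ within distance $1/8$ of $(L+1,L)$.

In such a configuration every carrier has $k=1+I$, and the collector has $I=L^2$. So its weight is $e^{\beta L^2}$. With $b$ the volume of a ball of radius $1/8$, we get
$$\mathbb P(X_K\text{ contains a collector with label }L^2)\ \ge\ b\,q_{L^2}\Big(\frac{b\,e^{\beta-4}}{8\cdot4^6}\Big)^{L^2}.$$
Under $\Pi_\zeta$, this probability is at most $2L^2\zeta\,q_{L^2}$. Choose $\beta$ so that the expression in parentheses exceeds $1$, and let $L\to\infty$. No finite $\zeta$ can dominate. □

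### 4.5 Discussion

**Example 1. Line pattern (continued).** *The simulations of [15] use $(\gamma_0,\gamma_1,\gamma_2)=(0.001,\,0.1,\,5)$ and a hard core. Multiply the three parameters by an activity $z$. By Lemma 3, the local stability constant is at least $50\,000\,z$, so the classical comparison cannot give a smaller intensity. By Lemma 3 and Theorem 2,*
$$\zeta_*=5z\,(1+O(z))\qquad\text{as }z\to0 .$$
*The estimate for $\zeta_*$ remains valid when the hard core is softened or removed, although the local stability constant is then infinite. The value $z=1$ used in [15] lies outside the range of Theorem 2. There, Theorem 3 gives a finite intensity that does not depend on the hard core, but it does not identify the best one.*

The two stability constants measure different things. The local one is the largest gain from a single well-placed object, such as a segment bridging two free ones. That gain only repays a penalty already charged to its neighbours. Ruelle's constant is the gain per object of a whole cluster, and Theorem 2 shows that in a dilute pattern this is the quantity that matters.

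## 5 Conclusion and perspectives

For densities that factorize over clusters at a fixed range, Ruelle's condition guarantees a dominating Poisson process when its constant is below $\Lambda_c$, and it does not when the constant is above $\Lambda_c$. For dilute models, the least Ruelle constant is asymptotically the best intensity. The Bisous model with finite-range repulsions is dominated for all parameter values, even where local stability fails.

Three questions remain open. Theorem 1 does not cover $\Lambda=\Lambda_c$. Within the smaller Ripley–Kelly class and for $d\ge2$, Theorems 1 and 4 show that the threshold is finite and at least $\Lambda_c$, but they do not determine it. Finally, our results give the existence of a thinning and not an algorithm for it. An efficient construction would allow exact simulation of the Bisous model from a Poisson process of intensity close to $\gamma_+$ in the dilute regime.
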